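# Mixing fresh and stale client updates can destabilize federated learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedStale, proposed by Rodio and Neglia for heterogeneous client participation, moves the global model along a convex combination, with weight $\beta$, of the FedAvg and FedVARP updates. Its expected update does not depend on $\beta$, and its convergence bound is convex in $\beta$. One would therefore expect it to be at least as stable as the worse of the two algorithms it combines. This paper shows that it is not, even for quadratic objectives.

*i)* For every $\beta\in[3/4,1)$, there is a problem on which FedAvg and FedVARP converge linearly in mean square, while FedStale diverges at the same step size.

*ii)* With two strongly convex clients, FedAvg and FedVARP can stay bounded along every participation sequence, while FedStale has power-law tails at every small step size. The curvature that an intermittent client can safely hold is of order $\beta\sqrt\kappa$ times smaller than under FedVARP, where $\kappa$ is the condition number.

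*iii)* For every problem with strongly convex quadratic clients, we determine the exact small-step limit of the rescaled tail index.

We also give a remedy for each failure.

## 1 Introduction

In federated learning, a server trains a model with clients whose availability it does not control. The unbiased form of FedAvg [2] compensates by weighting each received update with the inverse of the client's participation probability. FedVARP [3] lowers the resulting variance by also reusing the last update of each absent client, in the manner of SAGA [4].

Rodio and Neglia [1] showed that neither method dominates when participation is heterogeneous. Their algorithm, FedStale, mixes the two with a weight $\beta\in[0,1]$, and intermediate weights win in most of their experiments.

Several facts suggest that mixing carries no risk of its own. Given the current state, the update has the same mean for every $\beta$, and its variance is convex in $\beta$. The bound in [1, Theorem 1] is also convex in $\beta$, and a step size that it admits at $\beta=0$ and $\beta=1$ is admitted in between. These facts, however, concern a single round or an upper bound. We ask about the algorithm itself:

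*1) If FedAvg and FedVARP are both stable on a problem, must FedStale be stable on it?*

*2) If not, does a smaller step size repair it?*

**Our contributions.**

1) We answer the first question negatively in mean square (Theorem 1). For this notion of stability, dividing the step size by $(1+\beta)^2$ is always enough (Proposition 1).

2) We compute the small-step limit of FedStale's tail index as the value of a deterministic scheduling problem (Theorem 2).

3) We answer both questions negatively for boundedness, with only two clients, and locate the threshold up to an absolute constant (Theorem 3). A damped variant, still unbiased, restores boundedness (Proposition 3).

Section 2 fixes the model. Section 3 describes the mechanism and reviews earlier work. Section 4 states the results, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 Problem Definition and Background

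We consider $N$ clients with quadratic objectives $F_i$ on $\mathbb R^d$, as in the motivating example of [1]. The global objective is $F=\frac1N\sum_iF_i$, and we place its minimizer at the origin. Let $H_i$ be the Hessian of $F_i$, and put $B_i=H_i/N$ and $H=\sum_iB_i$.

The indicator $\xi_i^t$ records whether client $i$ participates in round $t\ge0$. It has mean $p_i>0$, and we write $q_i=1/p_i$. The *always-on* clients form the set $\mathcal A=\{i:p_i=1\}$, and the *intermittent* ones form its complement $\mathcal R$.

A participating client returns $g_i^t=H_iw^t+\zeta_i^t$, where $\zeta_i^t$ collects $\nabla F_i(0)$ and the gradient noise. With step size $\eta$, FedStale is

$$
w^{t+1}=w^t-\frac\eta N\sum_i\Big[\beta h_i^t+q_i\xi_i^t\,(g_i^t-\beta h_i^t)\Big],
\qquad h_i^{t+1}=h_i^t+\xi_i^t\,(g_i^t-h_i^t). \tag{1}
$$

FedAvg is the case $\beta=0$ and FedVARP is the case $\beta=1$. We use one local step. With $K$ local steps of size $\eta_c$, the normalized update has the same form, with $H_i$ replaced by $(I-(I-\eta_cH_i)^K)/(K\eta_c)$.

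We write $h_i=H_ix_i$ and call $X=(w,x_1,\dots,x_N)$ the *state*. Its norm is the largest Euclidean norm of its blocks. When $\zeta\equiv0$, the vector $x_i$ is the model that client $i$ last saw. In all other cases we will have $H_i\succ0$, so that $x_i=H_i^{-1}h_i$.

We use two notions of stability.

- The algorithm is **mean-square stable** at step size $\eta$ if, for $\zeta\equiv0$, we have $\mathbb E\|X^t\|^2\to0$ from every initial state. The convergence is then geometric, because second moments follow a linear recursion.
- The algorithm is **safe** if there are $C,\eta_0>0$ such that $\sup_t\|w^t\|\le C(\|X^0\|+G)$ whenever $\eta\le\eta_0$ and all $\|\zeta_i^t\|\le G$. This must hold for *every* participation sequence in which the always-on clients are present.

## 3 How Fresh and Stale Updates Interact

### 3.1 A motivating example

Let client 1 be always on, with $B_1=\operatorname{diag}(1,\kappa/2,\kappa)$. Let client 2 be rare, with $B_2$ close to a small multiple of $vv^\top$, where $v=(1,\sqrt\kappa,-\sqrt\kappa-1)$. Its flattest direction is $\mathbf 1=(1,1,1)$. Consider the following cycle.

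1. Client 2 participates in a burst. Its fresh updates carry the large weight $(1-\beta)/p_2$ and project the error onto $\mathbf 1$. This moves error from the first coordinate into the two steep ones.
2. It pauses briefly. The steep coordinates decay at different rates, so $v^\top w$ becomes of order $\sqrt\kappa\,\|w\|$.
3. It participates once and leaves for a long time. Its stale update pushes the first coordinate to a multiple of its original size that is proportional to $\beta\sqrt\kappa$.

FedAvg lacks the third stage, because it stores nothing. FedVARP lacks the first, because its large corrections telescope during a burst. Only a strict mixture has both. Theorem 3 makes this picture rigorous.

### 3.2 Participation schedules

Set $y^t=w^t+\frac{\eta\beta}N\sum_i(q_i-1)h_i^t$. Since $\xi_i^t(g_i^t-h_i^t)=h_i^{t+1}-h_i^t$, Eq. (1) becomes

$$
y^{t+1}=y^t-\frac\eta N\sum_i\Big[(1-\beta)\,q_i\xi_i^tg_i^t+\beta h_i^{t+1}\Big]. \tag{2}
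$$

The first term depends on how often a client participates, and the second on when it last did. A description on the time scale $s=\eta t$ must retain both.

A **schedule** $\omega$ of length $T$ gives each client a closed, possibly empty, set of visit times $Z_i\subset[0,T]$. It also gives a measurable frequency $r_i:[0,T]\to[0,1]$ that vanishes a.e. outside $Z_i$. Always-on clients have $r_i\equiv1$. The **cost** of the schedule is

$$
\mathcal I(\omega)=\sum_{i\in\mathcal R}\int_0^T\mathrm{kl}(r_i(s),p_i)\,ds,
$$

where $\mathrm{kl}$ is the Bernoulli relative entropy. An isolated visit is free, while absence costs $\ell_i=\log\frac1{1-p_i}$ per unit time.

The schedule drives the system

$$
\dot w(s)=-\sum_iB_i\big[(1-\beta)\,q_ir_i(s)\,w(s)+\beta x_i(s)\big]+f(s), \tag{3}
$$

where $f$ is an input and $x_i(s)=w(\max(Z_i\cap[0,s]))$. Before the first visit, $x_i$ keeps its initial value. For $f=0$, let $M(\omega)$ be the matrix that maps the initial state to the state at time $T$. With $\rho$ denoting the spectral radius, define

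$$
\theta^*=\inf\left\{\frac{\mathcal I(\omega)}{\log\rho(M(\omega))}\;:\;\rho(M(\omega))>1\right\}. \tag{4}
$$

The infimum runs over schedules of all lengths, and $\inf\emptyset=\infty$. Thus $\theta^*$ is the lowest cost per unit of repeatable logarithmic growth.

### 3.3 Comparison to related work

**Stale updates.** The analyses of FedVARP [3], MIFA [5] and FedStale [1] give sufficient conditions for convergence. Later work adapts the stale weight to each client and round [6] or corrects the stored directions [7]. We are not aware of a result on whether the stable weights form an interval.

**Heavy tails.** Random linear recursions can produce power laws [8], and this is known for SGD [9, 10] and decentralized SGD [11]. For least squares, those works describe the index implicitly, through moments of long matrix products. Missing observations also cause power laws in Kalman filtering [12]. Here, curvatures and noise are bounded, and expansion accumulates over order $1/\eta$ rounds. Eq. (4) evaluates the index in that regime.

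**Delays and switching.** Mishchenko, Iutzeler and Malick [13] point out that a silent worker can harm aggregated-gradient methods, and they obtain delay-independent guarantees by averaging models. Our damped variant borrows this idea, which also underlies MISO [14]. It is classical that a convex combination of stable matrices can be unstable [15]. That fact does not settle our question, since FedStale's mean iteration is gradient descent for every $\beta$.

**Tools.** We use a renewal equation for second moments, as is done for SGD in [16]. We also use the Berger–Wang theorem [17] and the method of types [18].

## 4 Stability Analysis

**Assumption 1** (Strongly convex global objective). $H\succ0$.

**Assumption 2** (Heterogeneous participation). The indicators $\xi_i^t$ are independent Bernoulli$(p_i)$ variables.

**Assumption 3** (Strongly convex clients). $H_i\succ0$ for all $i$.

**Assumption 4** (Bounded, nondegenerate noise). The vectors $\zeta_i^t$ are independent of each other and of participation. They are identically distributed over rounds, have nonsingular covariance, and satisfy $\|\zeta_i^t\|\le G$.

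Unlike [1, Theorem 1], we do not assume that $\nabla F_i-\nabla F$ is bounded, since for quadratics this would force equal Hessians.

### 4.1 Mean-square stability

**Theorem 1** (Divergence of the mixture). *For every $\beta\in[3/4,1)$, there are a problem satisfying Assumptions 1–2 and a step size with the following properties. FedAvg and FedVARP are mean-square stable. FedStale with weight $\beta$, run with $\zeta\equiv0$ from $w^0=\mathbf 1$ and $h_i^0=0$, satisfies*

$$
\limsup_{t\to\infty}\big(\mathbb E\|\nabla F(w^t)\|^2\big)^{1/t}>1 .
$$

The range includes the weight $0.8$ used in the example of [1].

In our construction, each intermittent client turns error in one coordinate into noise in another. If the source coordinate decorrelates between visits, the stale update multiplies the noise variance by $1+\beta^2$. If it barely moves, the factor is $(1-\beta)^2$. With staggered participation probabilities, FedVARP doubles the transfer from fast to slow coordinates but cuts the return path. FedAvg keeps the return path but amplifies nothing. The mixture amplifies and keeps the path.

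The growth can also be made typical over any prescribed horizon. Take a direct sum of many copies of the problem with disjoint sets of clients, keeping the matrices $B_i$. By the law of large numbers, $\|w^t\|^2$ then stays within a factor of two of its expectation over that horizon, with probability close to one.

This failure is confined to a constant factor in the step size.

**Proposition 1** (Step-size remedy). *Under Assumptions 1–2, if FedAvg is mean-square stable at step size $\eta$, then FedStale is mean-square stable at every step size $\eta'\le\eta/(1+\beta)^2$.*

### 4.2 Tails

**Theorem 2** (Tail index of FedStale). *Under Assumptions 2–4, $\theta^*>0$. For all small $\eta$, the state converges in law to a unique stationary distribution, which satisfies the following.*

*(a) If $0<\theta<\theta^*$, there is $C$ such that, for all small $\eta$ and all $x>0$,*
$$\mathbb P(\|w\|>x)\le(CG/x)^{\theta/\eta}.$$

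*(b) If $\theta>\theta^*$, then for every small $\eta$ there is $c_\eta>0$ such that, for all $x\ge1$,*
$$\mathbb P(\|w\|>x)\ge c_\eta\,x^{-\theta/\eta}.$$

*Consequently, the tail index $\alpha(\eta)=\sup\{k:\mathbb E\|w\|^k<\infty\}$ satisfies $\lim_{\eta\to0}\eta\,\alpha(\eta)=\theta^*$.*

We call the algorithm **heavy-tailed** if $\theta^*<\infty$. A heavy-tailed algorithm is not safe, and its stationary error obeys no exponential tail bound.

To evaluate $\theta^*$, put

$$
A=\sum_{i\in\mathcal A}B_i,\qquad B=\sum_{i\in\mathcal R}B_i,\qquad D=A+\beta B,
$$
$$
\Lambda_\tau=\int_0^\tau e^{-sA}ds,\qquad \Phi_\tau=I-\Lambda_\tau D .
$$

The matrix $\Phi_\tau$ propagates $w$ when all intermittent clients visit once and then stay away for time $\tau$.

**Proposition 2** (Values of the exponent). *Let Assumption 3 hold.*

*(a) $\theta^*\ge\min_{i\in\mathcal R}N\ell_i/(\beta\|H_i\|)$.*

*(b) If $\beta B\not\preceq A$, then $\theta^*<\infty$. If the Hessians commute and $\beta B\prec A$, the algorithm is safe.*

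*(c) For FedVARP with $N=2$ and $p_2<p_1=1$, we have $\theta^*=\ell_2\,\inf_{\tau>0}\tau/\log^+\rho(\Phi_\tau)$.*

By (b), commuting Hessians behave as one would expect: there is a single critical weight, and all smaller weights are safe. This fails in general.

Consider two-client problems under Assumption 3, with $p_1=1$, arbitrary $p_2<1$ and arbitrary dimension. Let $\gamma_c(\beta,\kappa)$ be the supremum of those $\gamma$ for which FedStale is safe whenever $H_2\preceq\gamma H_1$ and $H_1$ has condition number at most $\kappa$.

**Theorem 3** (Safe curvature of an intermittent client). *For every $\kappa\ge1$,*

$$
\gamma_c(0,\kappa)=\infty,\qquad\gamma_c(1,\kappa)=1,
$$
$$
\frac1{3\beta\sqrt\kappa}\le\gamma_c(\beta,\kappa)\le\frac{72}{\beta\sqrt\kappa}\qquad\text{for }0<\beta<1 .
$$

*Moreover, for every $\delta\in(0,1/2)$, there is a two-client problem in $\mathbb R^3$ with $H_2\preceq\delta H_1$ on which FedAvg and FedVARP are safe, while FedStale is heavy-tailed for all $\beta\in[\delta,1-\delta]$.*

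The rare client may thus hold an arbitrarily small share of the curvature in every direction. Reducing the step size makes the power law steeper, but does not remove it.

### 4.3 Using an intermediate weight

Rodio and Neglia give two guidelines, A and B, for choosing $\beta$. Theorem 1 and Proposition 1 suggest a third.

*Guideline C: Do not carry a step size from the two endpoints over to an intermediate weight. Divide a stable FedAvg step size by $(1+\beta)^2$.*

To remove heavy tails, the server can store $z_i\leftarrow g_i^t-\lambda w^t$ when client $i$ participates, and use $z_i^t+\lambda w^t$ in place of $h_i^t$ in the model update. This *damped* rule has the same memory and communication cost as FedStale. It remains unbiased, because the replacement is fixed before participation is drawn.

**Proposition 3** (Damping remedy). *Under Assumption 3, if $\lambda>\frac12\max_i\|H_i\|$, the damped rule is safe for every $\beta\in(0,1]$ and all participation probabilities.*

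*Guideline D: When large excursions matter, damp the stale updates with $\lambda$ above half the smoothness constant.*

## 5 Conclusion

FedStale interpolates the updates of FedAvg and FedVARP, but it can lose a stability property that both possess. A constant-factor reduction of the step size restores mean-square stability. No reduction restores boundedness, although damping does.

Our results concern quadratics, and the examples are ill-conditioned, with very rare clients. We have not tested how often these effects arise in practice. The example of Theorem 1 uses nonconvex local objectives. Whether that theorem holds with convex clients remains open.

## A Appendix

Constants $c,C>0$ may depend on the problem and on $\beta$. They do not depend on $\eta$ unless indicated. We write $\|u\|_P^2=u^\top Pu$.

### A.1 Proof of Theorem 1

**The problem.** Take $\eta=1$. The parameters $d\ge2$, $u\in(0,1)$, $\delta\in(0,1)$ and $m\in\mathbb N$ will be chosen in this order. For $j,k\le d$, put

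$$
a_j=1-\delta^{2j},\qquad u_{jj}=\frac u2,\qquad u_{jk}=\frac u{2(d-1)}\ \ (j\ne k),
$$
$$
c_{jk}=u_{jk}\sqrt{(1-a_j^2)(1-a_k^2)} .
$$

For each unordered pair $\nu=\{j,k\}$, including $j=k$, create a class of $m$ clients with

$$
p_\nu=\delta^{2\min(j,k)+1},\qquad B_i=\Big(\frac{c_{jk}}{m(q_\nu-1)}\Big)^{1/2}E_\nu .
$$

Here $E_\nu$ has ones in positions $(j,k)$ and $(k,j)$, and zeros elsewhere. Add one always-on client, with its Hessian chosen so that $J:=I-H=\operatorname{diag}(a_j)$. Let $F_i(w)=\frac12w^\top H_iw$.

**Second moments.** With $v_i=w-\beta x_i$, Eq. (1) reads

$$
w^+=Jw-\sum_i(q_i\xi_i-1)B_iv_i,\qquad x_i^+=x_i+\xi_i(w-x_i).
$$

Hence $S=\mathbb E\,ww^\top$, $Y_i=\mathbb E\,wx_i^\top$ and $S_i=\mathbb E\,x_ix_i^\top$ satisfy

$$
\begin{aligned}
S^+&=JSJ+\sum_i(q_i-1)B_i\,\mathbb E[v_iv_i^\top]\,B_i,\\
Y_i^+&=J\big(p_iS+(1-p_i)Y_i\big)-(1-p_i)B_i\,\mathbb E[v_i(w-x_i)^\top],\\
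S_i^+&=p_iS+(1-p_i)S_i .
\end{aligned}
$$

Both expectations are linear in $(S,Y_i,S_i)$. So $S$ and the class averages of $Y_i$ and $S_i$ evolve by a linear map $\mathcal L_m$, on a space that does not depend on $m$. Only the last term of the second line depends on $m$, and it is $O(m^{-1/2})$.

The limit $\mathcal L_\infty$ is the corresponding moment map of the *decoupled system*

$$
w^{t+1}=Jw^t+\epsilon^{t+1},\qquad
\epsilon^{t+1}=\sum_\nu\varsigma_\nu^t\sqrt{c_\nu}\,E_\nu(w^t-\beta x_\nu^t),\qquad
x_\nu^{t+1}=x_\nu^t+\xi_\nu^t(w^t-x_\nu^t).
$$

The $\varsigma_\nu^t$ are uniform signs and the $\xi_\nu^t$ are Bernoulli$(p_\nu)$, all independent.

**A renewal equation.** In the decoupled system, let $n_j^t=\mathbb E(\epsilon_j^t)^2$. Then

$$
n_j^{t+1}=\sum_kc_{jk}\,\mathbb E\big(w^t-\beta x^t_{\{j,k\}}\big)_k^2 .
$$

Expand each coordinate on the right as the contribution of the initial state plus a linear combination of $\epsilon_k^1,\dots,\epsilon_k^t$. Cross terms have mean zero, because of the independent signs. The coefficient of $\epsilon_k^s$ depends only on participation from round $s$ onward, so it is independent of $\epsilon_k^s$. Therefore

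$$
n_j^{t+1}=b_j^t+\sum_k\sum_{s=1}^tc_{jk}\,\phi_{jk}(t-s)\,n_k^s . \tag{5}
$$

Here $b^t\ge0$ comes from the initial state and decays geometrically. The kernel is $\phi_{jk}(t)=\mathbb E(a_k^t-\beta x^t)^2$, where the scalar $x^t$ starts at $0$ and, in round $t$, is reset to $a_k^t$ with probability $p=p_{\{j,k\}}$. Summing the recursions for $\mathbb E[a_k^tx^t]$ and $\mathbb E(x^t)^2$ gives

$$
\sum_{t\ge0}\phi_{jk}(t)=\frac{\psi_{jk}}{1-a_k^2},\qquad
\psi_{jk}=1+\beta^2-\frac{2\beta\,pa_k}{1-a_k+pa_k}.
$$

The total mass of the matrix kernel in (5) is thus diagonally similar to $Q_\beta=(u_{jk}\psi_{jk})_{j,k}$.

Suppose $\rho(Q_\beta)<1$. Summing (5) up to a finite horizon and using nonnegativity shows that $\sum_tn^t<\infty$. All second moments then vanish from every deterministic initial state. The moments of such states span the space on which $\mathcal L_\infty$ acts, so $\rho(\mathcal L_\infty)<1$. By continuity, FedStale is mean-square stable for large $m$.

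Suppose instead $\rho(Q_\beta)>1$, and start from $w^0=\mathbf 1$ with zero memory, so that $b^0>0$. For some $z<1$, the matrix $\widehat Q=\big(\sum_tz^{t+1}c_{jk}\phi_{jk}(t)\big)_{j,k}$ still has spectral radius above one. If $\hat n=\sum_tz^tn^t$ were finite, (5) would give $\hat n\ge\widehat Q\hat n$ with $\hat n>0$, which is impossible.

Since $\mathbb E\|w^t\|^2\ge\sum_jn_j^t$, the rational function $R_\infty(z)=\sum_tz^t\,\mathbb E\|w^t\|^2$ has a pole in the open unit disc. Its analogue $R_m$ is a fixed linear functional of $(I-z\mathcal L_m)^{-1}$, so $R_m\to R_\infty$ uniformly on a small circle around that pole. If infinitely many $R_m$ were holomorphic inside the circle, $R_\infty$ would be too. Hence $\limsup_t(\mathbb E\|w^t\|^2)^{1/t}>1$ for large $m$. The same holds for $\nabla F(w^t)=Hw^t$.

**Choice of parameters.** Put $U=1+\beta^2$ and $V=(1-\beta)^2$. As $\delta\to0$, we have $\psi_{jk}\to U$ for $k\le j$ and $\psi_{jk}\to V$ for $k>j$.

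The limit of $Q_0$ has row sums $u$. The limit of $Q_1$ is triangular with diagonal $u$. Both have spectral radius $u<1$.

For $0<\beta<1$, direct substitution shows that the limit of $Q_\beta$ has the positive eigenvector $((U/V)^{j/d})_j$. Its spectral radius is therefore

$$
\frac u2\Big[U+\frac1{d-1}\sum_{l=1}^{d-1}U^{l/d}V^{1-l/d}\Big]
\ \xrightarrow[d\to\infty]{}\ \frac u2\Big[U+\frac{2\beta}{\log(U/V)}\Big].
$$

The last bracket exceeds $2$ exactly when

$$
\frac{1+\beta}{2\beta}\cdot(1-\beta)\log\frac UV<1 .
$$

On $[3/4,1)$, the first factor decreases. So does the second, since its derivative is $-\log(U/V)+2+2\beta(1-\beta)/U\le-\log25+\frac52<0$. At $\beta=3/4$, the product is $\frac7{24}\log25<0.94$.

Now take $d$ large, $u$ close to $1$ and $\delta$ small, so that $\max\{\rho(Q_0),\rho(Q_1)\}<1<\rho(Q_\beta)$. Finally take $m$ large. ∎

### A.2 Proof of Proposition 1

Define $P\succ0$ by $\|w^0\|_P^2=\sum_t\mathbb E\|w^t\|^2$ along FedAvg. Put $P_i=(q_i-1)B_iPB_i$. Conditioning on the first round gives

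$$
\eta(HP+PH)-\eta^2\Big(HPH+\sum_iP_i\Big)=I .
$$

For FedStale at step size $\eta'$, let $\mathcal V=\|w\|_P^2+\eta'^2\beta(1+\beta)\sum_iq_i\|x_i\|_{P_i}^2$. Since

$$
\|w-\beta x_i\|_{P_i}^2\le(1+\beta)\|w\|_{P_i}^2+\beta(1+\beta)\|x_i\|_{P_i}^2,
$$

the memory terms cancel, and

$$
\mathbb E[\mathcal V^+\mid X]-\mathcal V\le-\eta'w^\top\Big[HP+PH-\eta'HPH-\eta'(1+\beta)^2\sum_iP_i\Big]w\le-\frac{\eta'}\eta\|w\|^2 .
$$

Thus $\mathbb E\|w^t\|^2\to0$. The recursion for $S_i$ then gives $\mathbb E\|x_i^t\|^2\to0$. ∎

### A.3 Supporting lemmas

Assumption 3 holds from now on. Picard iteration and Grönwall's inequality give a unique solution of (3), with

$$
\sup_{s\le T}\|w(s)\|\le C_T\big(\|X(0)\|+\|f\|_\infty\big) \tag{6}
$$

uniformly over schedules, where $X(0)$ is the initial state. Concatenating schedules adds their costs and multiplies their matrices.

A participation sequence defines a schedule $\omega^\eta$. In it, $r_i=\xi_i^t$ on $[t\eta,(t+1)\eta)$, and $Z_i$ is the union of the intervals $[t\eta,(t+1)\eta]$ with $\xi_i^t=1$. For length $T$, we use the first $n=\lceil T/\eta\rceil$ rounds and restrict to $[0,T]$. Let $M_n$ be the matrix of $X^0\mapsto X^n$ when $\zeta\equiv0$.

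**Lemma 1** (Rounds and schedules). *For small $\eta$ and every participation sequence,*

$$
\max_{t\le n}\|X^t\|\le C_T'(\|X^0\|+G),\qquad\|M_n-M(\omega^\eta)\|\le C_T'\,\eta .
$$

*If (6) holds with a constant independent of $T$, the algorithm is safe.*

*Proof.* Let $R=\max_{t\le n}\|X^t\|$, and let $\bar y$ interpolate the $y^t$ linearly at the times $t\eta$. Throughout round $t$, the value of $\bar y$ is within $C\eta(R+G)$ of $w^t$. If client $i$ last participated in round $t'\le t$, then $x_i^{t+1}=w^{t'}+H_i^{-1}\zeta_i^{t'}$.

By (2), $\bar y$ therefore solves (3) for $\omega^\eta$, from the state $(y^0,x_1^0,\dots,x_N^0)$, with $\|f\|_\infty\le C(G+\eta R)$. Applying (6) on $[0,n\eta]$ yields $R\le C\,C_{T+1}(\|X^0\|+G+\eta R)$.

For small $\eta$, the last term can be absorbed. This proves the first bound and the claim about safety. When $G=0$, it follows that $\|f\|_\infty=O(\eta\|X^0\|)$. Applying (6) to the difference between $\bar y$ and the unforced solution proves the second bound. ∎

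Let $\Omega_T$ be the set of schedules of length $T$. We measure the distance between two schedules by the largest of the Hausdorff distances between their visit sets and the quantities $\sup_s|\int_0^s(r_i-r_i')|$. The empty set is an isolated point.

**Lemma 2** (Continuity). *$\Omega_T$ is compact, and $M$ is continuous on it.*

*Proof.* Closed subsets of $[0,T]$ form a compact space. So do the primitives of the $r_i$, by Arzelà–Ascoli. The condition that $r_i$ vanishes outside $Z_i$ is closed. This proves compactness.

Let $\omega_k\to\omega$. The time of the last visit up to $s$, or the absence of such a visit, converges in each of three cases: $s\notin Z_i$, $s$ is a limit from the left of points of $Z_i$, or $s=T$. Only countably many $s$ remain.

Insert the solution for $\omega$ into the integral form of (3) for $\omega_k$. The residual tends to zero uniformly, by dominated convergence for the stale terms and integration by parts for the fresh ones. Grönwall's inequality gives uniform convergence of $w$, and hence convergence of the final state. ∎

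**Lemma 3** (Probability of a schedule). *Under Assumption 2, for $\omega\in\Omega_T$ and $\varepsilon,\theta>0$,*

$$
\liminf_{\eta\to0}\ \eta\log\mathbb P\big(\|M_n-M(\omega)\|<\varepsilon\big)\ge-\mathcal I(\omega), \tag{7}
$$

$$
\limsup_{\eta\to0}\ \big(\mathbb E\|M_n\|^{\theta/\eta}\big)^{\eta/\theta}\le\sup_{\Omega_T}e^{-\mathcal I/\theta}\|M\| . \tag{8}
$$

*Proof.* Cut $[0,T]$ into $m$ equal cells. Let $n_j=T/(m\eta)+O(1)$ rounds start in cell $j$, and let client $i$ participate in $k_{ij}$ of them. To the counts $k$, associate the schedule $\omega_k$ with $r_i=k_{ij}/n_j$ on cell $j$, and with $Z_i$ the union of the closed cells where $k_{ij}>0$.

A binomial probability lies between $e^{-n_j\mathrm{kl}(k_{ij}/n_j,p_i)}/(n_j+1)$ and $e^{-n_j\mathrm{kl}(k_{ij}/n_j,p_i)}$ [18, §2.1]. So each possible $k$ has probability $e^{-(\mathcal I(\omega_k)+o(1))/\eta}$, uniformly in $k$. There are at most $(n+1)^{Nm}$ such vectors.

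For small $\eta$, the schedules $\omega^\eta$ and $\omega_k$ are within $2T/m$ of each other. By Lemmas 1 and 2, $\|M_n-M(\omega_k)\|<\varepsilon/2$ once $m$ is large and $\eta$ is small. Summing over $k$ and letting $\varepsilon\to0$ proves (8).

For (7), take $k_{ij}=0$ if cell $j$ misses $Z_i$. Otherwise take $k_{ij}=\max\{1,\lfloor n_j\bar r_{ij}\rfloor\}$, where $\bar r_{ij}$ is the cell average of $r_i$. Then $\omega_k$ is within $2T/m$ of $\omega$, and Jensen's inequality gives $\mathcal I(\omega_k)\le\mathcal I(\omega)+o(1)$. ∎

**Lemma 4** (Summing over absences). *Let $Z$ be closed and let $\varphi$ be Lipschitz. Suppose $\varphi'\le0$ a.e. on $Z$, and $\varphi(b)\le\varphi(a)$ whenever $a\in Z$, $b>a$ and $(a,b)\cap Z=\emptyset$. Then $\varphi(s)\le\varphi(s_0)$ for all $s_0\in Z$ and $s\ge s_0$.*

*Proof.* Split $\int_{s_0}^s\varphi'$ over $Z$ and the components of $(s_0,s)\setminus Z$. ∎

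### A.4 Proof of Proposition 2

*(a)* Take $f=0$. The fresh terms in (3) cannot increase $\|w\|$. Neither can the stale term of client $i$ at times in $Z_i$, where $x_i=w$. The running maximum $R$ of the state norm therefore satisfies

$$
R(s)\le R(0)+\int_0^s\beta\sum_{i:\,s'\notin Z_i}\|B_i\|\,R(s')\,ds' .
$$

Each unit of time outside $Z_i$ costs $\ell_i$. Grönwall's inequality gives $\|M\|\le e^{\mathcal I/\underline\theta}$, where $\underline\theta$ is the claimed bound.

*(b)* Choose a unit vector $v$ such that $a=v^\top Av$ and $b=v^\top Bv$ satisfy $\beta b>a$. Give every intermittent client the visit set $\{0\}$ on $[0,\tau]$. Then $M$ ignores the initial memory, and $\rho(M)=\rho(\Phi_\tau)$.

The inequalities $1\le z/(1-e^{-z})\le1+z$ give

$$
\Lambda_\tau^{-1}=\tau^{-1}I+\Psi,\qquad0\preceq\Psi\preceq A, \tag{9}
$$

where $\Psi$ commutes with $A$. The largest eigenvalue of $\Lambda_\tau D$ is at least $v^\top Dv/v^\top\Lambda_\tau^{-1}v\ge(a+\beta b)/(a+1/\tau)$. This exceeds $2$ for large $\tau$, so $\rho(\Phi_\tau)>1$.

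Now suppose the Hessians commute and $\beta B\prec A$. In a common eigenbasis, each coordinate satisfies

$$
\dot w=-(a+c(s))w-\beta\sum_{i\in\mathcal R}b_ix_i+f,
$$

with $c\ge0$ and $\beta b<a$, where $b=\sum_ib_i$. By variation of constants, the running maximum $R$ of that coordinate's state satisfies $R\le\max\{\|X(0)\|,(\beta bR+\|f\|_\infty)/a\}$. So (6) holds uniformly in $T$, and Lemma 1 applies.

*(c)* Call the right-hand side $\theta_1$. The schedules in (b) give $\theta^*\le\theta_1$.

Conversely, $\Phi_\tau$ is self-adjoint for $\|\cdot\|_D$, so $\|\Phi_\tau\|_D=\rho(\Phi_\tau)\le e^{\ell_2\tau/\theta_1}$. On $Z_2$ we have $\dot w=-Dw$. Apply Lemma 4 to

$$
\varphi(s)=\|w(s)\|_D\,\exp\big(-\ell_2\,|[0,s]\setminus Z_2|/\theta_1\big).
$$

Before the first visit, $\|w\|\le C\|X(0)\|$ because $A\succ0$. Hence $\|M(\omega)\|\le Ce^{\mathcal I(\omega)/\theta_1}$ for all schedules. Applying this to repetitions of $\omega$ gives $\rho(M(\omega))\le e^{\mathcal I(\omega)/\theta_1}$. ∎

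### A.5 Proof of Theorem 2

Proposition 2(a) gives $\theta^*>0$.

**Cheap schedules contract.** If $r_i\equiv p_i$ for all $i$, every $Z_i$ is the whole interval and $\dot w=-Hw$. Choose $T_0$ so that this schedule has $\|M\|\le1/4$.

By Pinsker's inequality, schedules whose cost tends to zero have $r_i\to p_i$ in $L^2$. By Lemma 2, the cost is therefore bounded away from zero on $\{\omega\in\Omega_{T_0}:\|M(\omega)\|\ge1/2\}$. Since $M$ is bounded, every sufficiently small $\theta_0>0$ satisfies $\sup_{\Omega_{T_0}}e^{-\mathcal I/\theta_0}\|M\|\le1/2$. By concatenation,

$$
\sup_{\Omega_{jT_0}}e^{-\mathcal I/\theta_0}\|M\|\le2^{-j}. \tag{10}
$$

**Upper bound.** Fix $\theta_0<\theta<\theta'<\theta^*$. The Berger–Wang theorem [17] states that, for a bounded set $\mathcal S$ of square matrices,

$$
\lim_{j\to\infty}\ \sup_{W\in\mathcal S^j}\|W\|^{1/j}=\limsup_{j\to\infty}\ \sup_{W\in\mathcal S^j}\rho(W)^{1/j},
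$$

where $\mathcal S^j$ is the set of products of length $j$. Take $\mathcal S=\{e^{-\mathcal I(\omega)/\theta'}M(\omega):\omega\in\Omega_{T_0}\}$. By (4), every product has spectral radius at most one. Hence

$$
\sup_{\Omega_{jT_0}}e^{-\mathcal I/\theta'}\|M\|\le e^{o(j)} .
$$

The number $1/\theta$ is a strict convex combination of $1/\theta_0$ and $1/\theta'$. The corresponding geometric mean of this bound and (10) gives a length $T$ with $\sup_{\Omega_T}e^{-\mathcal I/\theta}\|M\|\le1/3$.

Put $k=\theta/\eta$, and take $\eta$ small enough that $k\ge4$. Over blocks of $n$ rounds, the state is transformed by i.i.d. affine maps. By (8), their linear parts have $L^k$ norm at most $1/2$ for small $\eta$. By Lemma 1, their constant parts are bounded by $CG$.

The backward compositions therefore converge in $L^k$ to a limit of norm at most $2CG$, independently of the start. Its law $\pi$ is the unique invariant law of the $n$-round chain. The image of $\pi$ under one round is also invariant for that chain, so it equals $\pi$. This gives existence, uniqueness and convergence in law. Markov's inequality proves (a).

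**Nondegeneracy of $\pi$.** Suppose that $\langle u_0,w\rangle+\sum_i\langle u_i,h_i\rangle$ is a.s. constant under $\pi$. Evaluate it after a round in which everyone participates, an event of positive probability.

The result is a sum of independent terms: a linear form in the previous state, and the variables $\langle u_i-\frac{\eta q_i}Nu_0,\zeta_i\rangle$. Each term must be constant. By Assumption 4, every a.s. constant form thus has $u_i=\frac{\eta q_i}Nu_0$.

The form in the previous state is then $\langle u_0,\,w+\frac{\eta\beta}N\sum_i(q_i-1)h_i\rangle$. It is constant as well, so $\beta(q_i-1)u_0=q_iu_0$. This forces $u_0=0$, and hence all $u_i=0$. So $\pi$ has nonsingular covariance.

**Lower bound.** Let $\theta>\theta^*$. Choose a schedule $\omega$ and a number $a\in(1,\rho(M(\omega)))$ with $\mathcal I(\omega)<\theta\log a$. Increase $a$ if necessary, so that it exceeds all nonmaximal eigenvalue moduli of $M(\omega)$.

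Split the state space into invariant subspaces $\mathcal E\oplus\mathcal E'$, where $\mathcal E$ carries the eigenvalues of maximal modulus. In adapted norms, $M(\omega)$ expands $\mathcal E$ by more than $a$ and $\mathcal E'$ by less than $a$. Every matrix close enough to $M(\omega)$ then preserves the cone $\{v+v':|v'|\le|v|\}$ and multiplies $|v|$ by at least $a$ on it. So any product of $j$ such matrices has norm at least $ca^j$.

By (7) and independence of the blocks, for small $\eta$ and all $j$,

$$
\mathbb P\big(\|M_{jn}\|\ge ca^j\big)\ge a^{-j\theta/\eta}. \tag{11}
$$

Start two chains from independent samples $X,X'$ of $\pi$, and give them the same participation and noise. After $jn$ rounds, both have law $\pi$, and they differ by $M_{jn}(X-X')$.

The vector $X-X'$ has nonsingular covariance and a finite fourth moment. The Paley–Zygmund inequality gives $\mathbb P(\|W(X-X')\|\ge c_\eta\|W\|)\ge c_\eta$ for every fixed matrix $W$. With (11), this yields $\mathbb P(\|X\|>x)\ge c_\eta'x^{-\theta/\eta}$ for $x\ge1$.

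Finally, stationarity of the memory update in (1) shows that $x_i$ has the law of $w+H_i^{-1}\zeta_i$. Hence $\mathbb P(\|X\|>x+CG)\le(N+1)\,\mathbb P(\|w\|>x)$, which proves (b). ∎

### A.6 Proof of Theorem 3

Here $A=B_1$ and $B=B_2\preceq\gamma A$. Let $\mu$ and $L\le\kappa\mu$ be the extreme eigenvalues of $A$.

**A criterion for safety.** Let $P=I$, or let $P=D$ if $\beta=1$. We claim that the algorithm is safe if

$$
\|\Phi_\tau\|_P\le1-c\,(1-e^{-\mu\tau})\qquad\text{for all }\tau>0 . \tag{12}
$$

On $Z_2$ we have $\dot w=-(D+(1-\beta)q_2r_2B)w+f$. So, a.e. on that set,

$$
\tfrac d{ds}\|w\|_P\le-\mu\|w\|_P+C\|f\|_\infty .
$$

During an absence that starts at $s\in Z_2$, variation of constants gives

$$
\|w(s+\tau)\|_P\le\|\Phi_\tau\|_P\|w(s)\|_P+C(1-e^{-\mu\tau})\|f\|_\infty .
$$

For large $C'$, Lemma 4 therefore applies to $\varphi=(\|w\|_P-C'\|f\|_\infty)_+$. Before the first visit, $\|w\|\le C(\|X(0)\|+\|f\|_\infty)$. Thus (6) holds uniformly in $T$, and Lemma 1 proves the claim.

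**FedVARP.** Let $\beta=1$ and $\gamma<1$. Since $A\preceq D\preceq(1+\gamma)A$, the eigenvalues of $\Lambda_\tau D$ lie in $[1-e^{-\mu\tau},\,1+\gamma]$. Hence $\|\Phi_\tau\|_D\le\max\{e^{-\mu\tau},\gamma\}$, and (12) holds with $c=1-\gamma$.

For $\gamma>1$, the problem $B=\gamma A$ is heavy-tailed by Proposition 2(b). So $\gamma_c(1,\kappa)=1$.

**Safety when $\beta\gamma\sqrt\kappa<1/3$.** Write $\Lambda=\Lambda_\tau$ and $\varepsilon=\beta\gamma/(1+\beta\gamma)$. Then

$$
I-\Phi_\tau^\top\Phi_\tau=D\Lambda\,\big[D^{-1}\Lambda^{-1}+\Lambda^{-1}D^{-1}-I\big]\,\Lambda D . \tag{13}
$$

We have $D^{-1}=A^{-1}-A^{-1/2}EA^{-1/2}$ with $0\preceq E\preceq\varepsilon I$. By (9), $\|A^{-1/2}EA^{-1/2}\Psi\|\le\varepsilon\sqrt\kappa$. Therefore

$$
\begin{aligned}
D^{-1}\Lambda^{-1}+\Lambda^{-1}D^{-1}
&\succeq\tfrac2\tau(1-\varepsilon)A^{-1}+2A^{-1}\Psi-2\varepsilon\sqrt\kappa\,I\\
&\succeq2(1-\varepsilon)(I-e^{-\tau A})^{-1}-2\varepsilon\sqrt\kappa\,I .
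\end{aligned}
$$

The hypothesis implies $c':=1-2\varepsilon(1+\sqrt\kappa)>0$. Since $(I-e^{-\tau A})^{-1}\succeq I$, the bracket in (13) is at least $c'(1-e^{-L\tau})^{-1}I$.

Also, $\|\Lambda Dv\|\ge(1-e^{-L\tau})\|v\|/\kappa$ for all $v$. Hence

$$
I-\Phi_\tau^\top\Phi_\tau\succeq c'\kappa^{-2}(1-e^{-\mu\tau})I,
$$

which gives (12) with $P=I$. This proves the lower bound on $\gamma_c$, and also $\gamma_c(0,\kappa)=\infty$.

**Heavy tails when $0<\beta<1$ and $\beta\gamma\sqrt\kappa>72$.** If $\kappa<2$, then $\beta\gamma>1$, and Proposition 2(b) applies to $B=\gamma A$. So let $\kappa\ge2$, and set

$$
A=\operatorname{diag}(1,\kappa/2,\kappa),\qquad v=(1,\sqrt\kappa,-\sqrt\kappa-1),\qquad\Pi=\tfrac13\mathbf 1\mathbf 1^\top,
$$
$$
B=\tfrac\gamma6\,vv^\top+\varepsilon(I-\Pi).
$$

Since $v\perp\mathbf 1$, the kernel of $B$ is spanned by $\mathbf 1$. Since $v^\top A^{-1}v=3+(1+\kappa^{-1/2})^2<6$, we have $B\prec\gamma A$ for small $\varepsilon>0$.

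Let $\tau_0=\sqrt{p_2}$ and $\tau_1=(\log4)/\kappa$. On an interval of length $\tau_0+\tau_1+\tau_2$, take

$$
Z_2=[0,\tau_0]\cup\{\tau_0+\tau_1\},\qquad r_2=1\text{ on }[0,\tau_0].
$$

Both clients visit at time $0$, so $\rho(M)=\rho(W)$, where

$$
W=\Phi_{\tau_2}\,\Phi_{\tau_1}\exp\big(-\tau_0D-(1-\beta)\tau_0q_2B\big).
$$

As $p_2\to0$, the exponential tends to $\Pi$. Indeed, $\tau_0\to0$ and $\tau_0q_2\to\infty$, while $\|e^{-S-S'}-e^{-S'}\|\le\|S\|$ for positive semidefinite $S,S'$. Next, $\Phi_{\tau_1}\Pi=e^{-\tau_1A}\Pi$, because $B\Pi=0$. Finally, $\Phi_{\tau_2}\to-\beta A^{-1}B$ as $\tau_2\to\infty$.

So $W$ tends to $-\beta A^{-1}Be^{-\tau_1A}\Pi$. This matrix has rank at most one, so its spectral radius is the modulus of its trace. We have $e^{-\tau_1A}\mathbf 1=(4^{-1/\kappa},\frac12,\frac14)$. As $\varepsilon\to0$, the modulus of the trace tends to

$$
\frac{\beta\gamma}{18}\,(\mathbf 1^\top A^{-1}v)\,(v^\top e^{-\tau_1A}\mathbf 1)
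=\frac{\beta\gamma}{18}\Big(1+\frac{\sqrt\kappa-1}\kappa\Big)\Big(4^{-1/\kappa}+\frac{\sqrt\kappa-1}4\Big)
\ge\frac{\beta\gamma\sqrt\kappa}{72}>1 .
$$

Choose $\varepsilon$ small, then $\tau_2$ large and $p_2$ small, so that $\rho(W)>1$. Add a sufficiently small multiple of $I$ to $B$. This secures Assumption 3 and preserves both $\rho(W)>1$ and $B\prec\gamma A$. Hence $\theta^*<\infty$, which proves the upper bound on $\gamma_c$.

For the last statement, take $\gamma=\delta$ and $\kappa>(72/\delta^2)^2$. All the limits above are uniform over $\beta\in[\delta,1-\delta]$, so one problem serves all these weights. FedAvg and FedVARP are safe on it by the earlier parts of the proof. ∎

### A.7 Proof of Proposition 3

The hypothesis gives $\lambda':=\max_i\|H_i-\lambda I\|<\lambda$. Set $y^t=w^t+\frac{\eta\beta}N\sum_i(q_i-1)z_i^t$. The computation behind (2) now gives

$$
y^{t+1}=y^t-\eta\beta\lambda w^t-\frac\eta N\sum_i\big[(1-\beta)q_i\xi_i^tg_i^t+\beta z_i^{t+1}\big].
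$$

Fix a horizon $n$. Put $R=\max_{t\le n}\|w^t\|$ and $G'=G+\|w^0\|+\max_i\|z_i^0\|$. For $t\le n$, we have $\|z_i^t\|\le\lambda'R+G'$ and $\|y^t-w^t\|\le C\eta(R+G')$.

The matrix $(1-\beta)\sum_iq_i\xi_i^tB_i$ is bounded and positive semidefinite. So, for small $\eta$ and $t<n$,

$$
\|y^{t+1}\|\le(1-\eta\beta\lambda)\|y^t\|+\eta\beta\lambda'R+C\eta(\eta R+G').
$$

Iterating gives $R\le(\lambda'/\lambda)R+C(\eta R+G')$. Hence $R\le CG'$ for small $\eta$, uniformly in $n$ and in the participation sequence. ∎

## References

[1] A. Rodio and G. Neglia. FedStale: leveraging stale client updates in federated learning. arXiv:2405.04171, 2024.

[2] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[3] D. Jhunjhunwala, P. Sharma, A. Nagarkatti, and G. Joshi. FedVARP: tackling the variance due to partial client participation in federated learning. UAI, 2022.

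[4] A. Defazio, F. Bach, and S. Lacoste-Julien. SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. NeurIPS, 2014.

[5] X. Gu, K. Huang, J. Zhang, and L. Huang. Fast federated learning in the presence of arbitrary device unavailability. NeurIPS, 2021.

[6] H. Zhang et al. Towards optimal heterogeneous client sampling in multi-model federated learning. arXiv:2504.05138, 2025.

[7] H. Zhang et al. FedSteer: taming extreme gradient staleness in federated learning with corrective projections and caching. arXiv:2606.10124, 2026.

[8] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica* 131, 1973.

[9] M. Gürbüzbalaban, U. Şimşekli, and L. Zhu. The heavy-tail phenomenon in SGD. ICML, 2021.

[10] L. Hodgkinson and M. Mahoney. Multiplicative noise and heavy tails in stochastic optimization. ICML, 2021.

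[11] M. Gürbüzbalaban, Y. Hu, U. Şimşekli, K. Yuan, and L. Zhu. Heavy-tail phenomenon in decentralized SGD. arXiv:2205.06689, 2022.

[12] Y. Mo and B. Sinopoli. Kalman filtering with intermittent observations: tail distribution and critical value. *IEEE Transactions on Automatic Control* 57, 2012.

[13] K. Mishchenko, F. Iutzeler, and J. Malick. A distributed flexible delay-tolerant proximal gradient algorithm. arXiv:1806.09429, 2018.

[14] J. Mairal. Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM Journal on Optimization* 25, 2015.

[15] D. Liberzon. *Switching in Systems and Control*. Birkhäuser, 2003.

[16] C. Paquette, K. Lee, F. Pedregosa, and E. Paquette. SGD in the large: average-case analysis, asymptotics, and stepsize criticality. COLT, 2021.

[17] M. A. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra and its Applications* 166, 1992.

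[18] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 2nd edition, 1998.
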